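# Average Versus Almost Sure Convergence Rates of Coordinate-Proportional Mutation in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and He illustrated the average convergence rate (ACR) with a (1+1) evolutionary algorithm that mutates each coordinate $x_i$ with standard deviation $|x_i|$. They analyzed it in two dimensions. This paper asks how its speed depends on the dimension $d$. The setting is standard deviation $\sigma|x_i|$ with $\sigma$ fixed, the sphere and Rastrigin functions with their optimum at the origin, and a starting point with nonzero coordinates. First, it is proven that the long-run ACR is exponentially small in $d$ for every $\sigma$, and the exponent is determined on the sphere. Then, the long-run rate of a single run is shown to have a phase transition at $\sigma^*\approx1.556$. Above $\sigma^*$ this rate is exponentially small too. Below $\sigma^*$, and so for the original choice $\sigma=1$, it lies almost surely between two positive constants independent of $d$. Finally, it is shown that for $\sigma<\sigma^*$ the usual calculation of the ACR from a fixed number of runs eventually overestimates it by a factor exponential in $d$.

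**Index Terms**—evolutionary algorithms, continuous optimization, convergence rate, Markov chains, center bias, phase transition

## I. INTRODUCTION

How much does an evolutionary algorithm (EA) slow down when the number of variables grows? For isotropic mutation on the sphere function the answer is classical: the best rate of convergence has order $1/d$ [4], [5].

Chen and He [1] used a different generator in their case study of the two-dimensional Rastrigin function. It gives each coordinate its own step size,

$$y_i=x_i+\sigma|x_i|g_i,\qquad g_i\sim\mathcal N(0,1)\text{ independent},\tag{1}$$

with $\sigma=1$ (their equation (44)). They concluded that its average convergence rate (ACR) $R_t$ stays positive. Their estimate is a product over coordinates, so in dimension $d$ it can only give an exponentially small bound. Is the generator really that slow?

Two effects compete. If many coordinates have comparable size, a child is almost never better than its parent, because mutation multiplies the expected squared norm by $1+\sigma^2$. On the other hand, a coordinate too small to influence selection is multiplied at each success by an essentially independent copy of $|1+\sigma g|$. It therefore shrinks without any help from selection if

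$$\gamma(\sigma)=\mathbb E\ln|1+\sigma g|<0.\tag{2}$$

This condition holds exactly for $\sigma<\sigma^*\approx1.556$.

We show that the first effect governs the ACR, while the second decides the speed of a single run. The following results hold on the sphere and Rastrigin functions, from any start with nonzero coordinates and finite expected error.

1) For every fixed $\sigma$, the long-run ACR is $e^{-\Theta(d)}$. On the sphere with $\sigma=1$ it is $e^{-(0.1225\ldots+o(1))d}$.
2) For $\sigma<\sigma^*$, almost every run eventually satisfies $f(X_t)\le e^{-ct}$, where $c>0$ **does not depend on $d$**.
3) The threshold is sharp. The rate of a run is $O(d^{-1/2})$ at $\sigma^*$ and $e^{-\Theta(d)}$ above it.

The second statement is the main result. Its difficulty is that a run can enter states where the next success takes exponentially long, and these states must be shown to be rare enough, uniformly in $d$. All three statements take $t\to\infty$ at fixed $d$. They do not exclude a long initial phase.

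The rest of the paper has five sections. Section II reviews earlier work, and Section III fixes the definitions. Section IV analyzes the sphere function. Section V treats the Rastrigin function and the numerical calculation of the ACR. Section VI concludes.

## II. RELATED WORK

He and Lin [3] introduced the ACR. Chen and He [1] carried it to continuous optimization and bounded it below by the worst expected relative gain of one generation. Our lower bounds on the ACR use that argument. Their journal paper [2] distinguishes polynomial from exponential ACRs, with exponential examples on hard functions such as a deceptive one. Theorems 1 and 3 below show that an exponential ACR is compatible with a dimension-free speed in almost every run.

Jägersküpper [4] and Akimoto, Auger and Glasmachers [5] established the order $1/d$ for the isotropic (1+1) evolution strategy on the sphere. Morinaga et al. [6] bounded its almost sure rate on strongly convex functions. Teytaud and Gelly [7] proved a limit of order $1/d$ for comparison-based algorithms that must locate an unknown optimum. Theorem 3 exceeds this order by a factor $d$. There is no contradiction, because (1) singles out the origin.

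Kůdela [8] found experimentally that 47 of 90 metaheuristics perform much better when the optimum is at the origin. Our results quantify such a center bias rigorously for one operator.

Arnold [9] related sample exponents to moment exponents of linear stochastic systems, where it is well known that the two can differ. The issue here is how each depends on the dimension.

Banner, Fernholz and Karatzas [10] and Pal and Pitman [11] studied the Atlas model, in which Brownian particles move freely except that the extreme one is pushed. The numbers $\ln|x_i|$ behave similarly, and this analogy suggested Theorem 3. However, the Atlas model has an explicit stationary law for its gaps. We have no such formula, and our proof uses no result about that model.

## III. DEFINITIONS AND PRELIMINARIES

### A. Definitions

The two minimization problems on $\mathbb R^d$ are

$$f_S(x)=\|x\|^2,\qquad f_R(x)=\sum_{i=1}^d\left(x_i^2+10-10\cos2\pi x_i\right).$$

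Both have minimum $0$ at the origin. Since $g_i$ is symmetric, (1) is equivalent to the mutation in Algorithm 1.

**Algorithm 1** (1+1) EA with coordinate-proportional mutation

1: choose $X_0$;
2: **for** $t=0,1,\dots$ **do**
3: $\quad$ generate $Y_t$ by multiplying coordinate $i$ of $X_t$ by $1+\sigma g_{t,i}$, with independent $g_{t,i}\sim\mathcal N(0,1)$;
4: $\quad X_{t+1}\leftarrow Y_t$ if $f(Y_t)<f(X_t)$ (a *success*), and $X_{t+1}\leftarrow X_t$ otherwise;
5: **end for**

A *state* is a vector with no zero coordinate. Throughout, $X_0$ is a fixed or random state with $\mathbb Ef(X_0)<\infty$.

*Definition 1:* Let $e_t=\mathbb Ef(X_t)$. The *ACR* [3] is $R_t=1-(e_t/e_0)^{1/t}$.

*Definition 2:* The lower and upper *pathwise rates* of a run are

$$r^-=\liminf_{t\to\infty}\frac{-\ln f(X_t)}{t},\qquad r^+=\limsup_{t\to\infty}\frac{-\ln f(X_t)}{t}.$$

We write $\eta=|1+\sigma g|$, with independent copies $\eta_i$, and $u_+=\max\{u,0\}$. The letters $C$ and $c$ denote positive constants which depend only on $\sigma$ and may change from line to line. Any further dependence is shown by a subscript. The constants $K_1,K_2,K_3$ also depend only on $\sigma$.

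### B. The Critical Mutation Strength

*Lemma 1:* There is $\sigma^*>1$ such that $\gamma(\sigma)$ is negative for $\sigma<\sigma^*$, zero at $\sigma^*$, and positive for $\sigma>\sigma^*$.

*Proof:* Put $a=1/\sigma$ and $\ell(a)=\mathbb E\ln|a+g|$, so that $\gamma=\ell(a)-\ln a$. With $\varphi$ the standard normal density,

$$u(a):=\ell'(a)=\mathrm{p.v.}\int\frac{\varphi(z-a)}{z}\,dz.$$

Hence $u(0)=0$ and $u'=1-au$, which gives $u(a)=e^{-a^2/2}\int_0^ae^{b^2/2}db$. In particular $0<u(a)\le a$, and $u(a)\to0$ as $a\to\infty$.

At any zero of $u'$ we have $u''=-u<0$. So $u'$ changes sign exactly once, from positive to negative. Since $d\gamma/da=-u'(a)/a$, the function $a\mapsto\gamma$ first decreases from $+\infty$ and then increases to its limit $0$. It therefore changes sign exactly once. Finally, $\ell(0)=\mathbb E\ln|g|=-0.635\ldots$, so $\gamma(1)\le\ell(0)+1/2<0$. ∎

Numerically, $\sigma^*\approx1.556$ and $\gamma(1)\approx-0.209$. These values are not used in the proofs.

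### C. Probabilistic Tools

Four standard facts are used.

1) **Harris's inequality** [12]: if $F$ is a nondecreasing and $F'$ a nonincreasing nonnegative function of independent real random variables, then $\mathbb E[FF']\le\mathbb EF\,\mathbb EF'$.
2) **Prékopa's theorem** [13]: integrating a log-concave function over some of its variables gives a log-concave function.
3) **Local limit theorem** [14, Ch. VII]: a sum of $n$ independent copies of a variable with bounded density and finite variance has density $O(n^{-1/2})$, uniformly. This applies to $\ln\eta$.
4) **Cramér's theorem** [15]: let $\chi_d=d^{-1}\sum_{i\le d}\eta_i^2$ and $0<u<1+\sigma^2$. Then $\Pr(\chi_d\le u)$ is at most $e^{-J(u)d}$ and equals $e^{-(J(u)+o(1))d}$. Here $J(u)=\sup_{\theta\ge0}\{-\theta u-\ln\mathbb Ee^{-\theta\eta^2}\}$ is positive and continuous.

## IV. ANALYSES ON THE SPHERE FUNCTION

In this section $f=f_S$. The success probability at $x$ is

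$$p(x)=\Pr\Big(\sum_iw_i\eta_i^2<1\Big),\qquad w_i=x_i^2/\|x\|^2.$$

### A. Analysis of the Average Convergence Rate

Let $P_d=\Pr(\chi_d<1)$ and $G_d=\mathbb E(1-\chi_d)_+$.

*Theorem 1:* For every $\sigma>0$ and $d\ge1$, it holds that $R_t\ge G_d$ for all $t\ge1$, and $\limsup_tR_t\le P_d\le e^{-Id}$. As $d\to\infty$, both $G_d$ and $P_d$ equal $e^{-(I+o(1))d}$. Here

$$I=\frac{\ln z}{2}-\frac{(z-1)^2}{2\sigma^2z}>0,\qquad z=\frac{\sigma^2+\sqrt{\sigma^4+4}}{2}.$$

*Proof:* The expected relative gain at $x$ is $\mathbb E(1-\sum w_i\eta_i^2)_+$. This is a convex symmetric function of $w$, so it is smallest when all weights equal $1/d$. Thus $e_{t+1}\le(1-G_d)e_t$, and $R_t\ge G_d$.

Fix a small $\varepsilon>0$. The set $O=\{x:p(x)<P_d+\varepsilon\}$ is an open cone containing $(1,\dots,1)$. The first child has a positive density everywhere and is accepted if it is close enough to the origin. So $\Pr(X_1\in O)>0$. Considering runs that then stay at $X_1$, we get

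$$e_t\ge\mathbb E[f(X_1);X_1\in O]\,(1-P_d-\varepsilon)^{t-1}.$$

Hence $\limsup_tR_t\le P_d$.

Since $\varepsilon\Pr(\chi_d\le1-\varepsilon)\le G_d\le P_d$, Cramér's theorem gives the remaining claims with $I=J(1)$. With $z=1+2\theta\sigma^2$ we have $\mathbb Ee^{-\theta\eta^2}=z^{-1/2}e^{-\theta/z}$. So $J(1)$ is the maximum over $z\ge1$ of $\frac12\ln z-(z-1)^2/(2\sigma^2z)$. It is attained where $z^2=\sigma^2z+1$. ∎

For $\sigma=1$, $z$ is the golden ratio and $I=0.1225\ldots$.

### B. General Bounds on the Pathwise Rate

*Theorem 2:* For every $\sigma>0$ and $d\ge1$, almost surely

$$G_d\le r^-\le r^+\le2(-\gamma)_++Cd^{-1/2}.$$

If $\sigma>\sigma^*$, then $r^+\le Ce^{-cd}$ almost surely.

*Proof:* The first inequality follows from $e_t\le e_0e^{-G_dt}$, Markov's inequality and the Borel–Cantelli lemma.

For the upper bounds, note that $\ln f(x)\ge(2/d)\sum_i\ln|x_i|$. In each generation the right side either stays unchanged or changes by twice an independent copy of $\bar\xi=d^{-1}\sum_i\ln\eta_i$. The strong law of large numbers gives $r^+\le2\mathbb E(-\bar\xi)_+$. The general bound follows because $\bar\xi$ has mean $\gamma$ and variance $C/d$.

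If $\gamma>0$, choose $\theta\in(0,1)$ with $\mathbb E\eta^{-\theta}<1$. From $(-u)_+\le e^{-\theta du}/(\theta d)$ we get $\mathbb E(-\bar\xi)_+\le(\mathbb E\eta^{-\theta})^d/(\theta d)$. ∎

Theorem 2 excludes a dimension-free rate for $\sigma\ge\sigma^*$. **For the rest of Section IV we assume $\sigma<\sigma^*$.** Since $\gamma<0$, we can fix $\alpha\in(0,1]$ with

$$\kappa:=\mathbb E\eta^\alpha<1.$$

### C. The Chain of Successes

Let $U_n$ be the parent after $n$ successes. One step of this Markov chain is a mutation conditioned on success. Let $W_n$ be the *free chain*, which accepts every mutation. A subscript $x$ on $\mathbb E$ or $\Pr$ gives the starting state.

Call $m(x)=-\ln p(x)$ the *difficulty* of $x$, and put $M_n=\sum_{r<n}m(U_r)$. The EA waits $e^{m(x)}$ generations at $x$ on average. So we need an exponential moment of $m(U_n)$ that is bounded uniformly in $d$.

*Lemma 2:* Let $F\ge0$ be a measurable function of the state.

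(a) $\mathbb E_x[F(U_n)e^{-M_n}]\le\mathbb E_xF(W_n)$.

(b) If $F$ is a nondecreasing function of $|x_1|,\dots,|x_d|$, then $\mathbb E_xF(U_n)\le\mathbb E_xF(W_n)$.

*Proof:* A step of $U$ from $x$ has density at most $e^{m(x)}$ with respect to a step of $W$. This gives (a). Success is a nonincreasing event in the $\eta_i$, so Harris's inequality gives (b) for $n=1$. The function $x\mapsto\mathbb E_xF(W_1)$ is again nondecreasing in the $|x_i|$, and induction completes the proof. ∎

Think of the numbers $\ln|x_i|$ as particles on a line. For a level $h\in\mathbb R$, let

$$N_x(h)=\#\{i:\ln|x_i|>h\},\qquad D_x(h)=N_x(h-1)-N_x(h),$$

$$Q_x(h)=\sum_i\min\{1,|x_i|^\alpha e^{-\alpha h}\}.$$

*Definition 3:* Put $s_j=(e^{\alpha/2}-1)/(j+1)\in(0,1)$ for $j\ge0$. The *crowding of order $j$* of $x$ is

$$V_j(x)=\sup_h\,[D_x(h)-s_jN_x(h)].$$

Crowding is large when many particles lie just below some level and comparatively few lie above it. Taking $h=\max_i\ln|x_i|$ shows that $V_0\ge1$. Thus $1\le V_0\le V_1\le\dots\le d$.

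The next lemma states that difficulty requires crowding. Put $\varepsilon_0=1/(4+4\sigma^2)$.

*Lemma 3:* (a) Always $m(x)\le Cd$. If $Q_x(h)\le\varepsilon_0\|x\|^2e^{-2h}$, then $m(x)\le C(1+Q_x(h))$.

(b) There is $K_1\ge1$ such that, whenever $V_0(x)\le v$, some level $h$ satisfies

$$\sum_i|x_i|^\alpha e^{-\alpha h}\le K_1v,\qquad\varepsilon_0\|x\|^2e^{-2h}\ge6K_1v.\tag{3}$$

(c) There is $K_2$ such that $m(x)\le K_2V_0(x)$ for all $x$.

*Proof:* (a) The child succeeds if $\eta_i^2\le1/2$ for all $i$, so $m\le Cd$.

Under the stated condition, the coordinates with $\ln|x_i|\le h$ contribute at most $e^{2h}Q_x(h)\le\varepsilon_0\|x\|^2$ to $\|x\|^2$. By Markov's inequality, with probability at least $1/2$ they contribute less than $\|x\|^2/2$ after mutation. The child then succeeds if $\eta_i^2\le1/2$ for each of the other $N_x(h)\le Q_x(h)$ coordinates.

(b) Define $h_0$ by $\|x\|^2=ve^{2h_0}$. At most $v$ particles lie above $h_0$, and they contribute at most $v$ to $\sum_i|x_i|^\alpha e^{-\alpha h_0}$. The assumption gives $N_x(h-1)\le e^{\alpha/2}N_x(h)+v$ for all $h$. Hence $N_x(h_0-k)\le(k+1)e^{\alpha k/2}v$, and

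$$\sum_i|x_i|^\alpha e^{-\alpha h_0}\le v+\sum_{k\ge1}e^{-\alpha(k-1)}N_x(h_0-k)\le Cv.$$

Choose a constant $u\ge0$ with $\varepsilon_0e^{2u}\ge6Ce^{\alpha u}$. Then (3) holds with $h=h_0-u$ and $K_1=Ce^{\alpha u}$.

(c) Combine (a) and (b), with $v=V_0(x)\ge1$. ∎

### D. Free Mutation Removes Crowding

The following lemma bounds present crowding by a small multiple of past crowding of higher order, plus the difficulties met in between. Put

$$s_j'=\frac{s_j+s_{j+1}}2,\qquad\Delta_j=\frac{s_j-s_{j+1}}2\ge\frac{c}{(j+1)^2}.$$

*Lemma 4:* Let $j\ge0$ and $n\ge1$.

(a) Let $l\ge0$ and $\lambda>0$ satisfy $\omega:=1-e^{-\lambda s_l}-(e^\lambda-1)s_j'>0$. Then

$$\mathbb E_xe^{\lambda V_l(W_n)}\le\frac4\omega\exp\{2(e^\lambda-1)(B+1)\},\qquad B=\frac{C(j+1)^2V_{j+1}(x)}{\sqrt n}.\tag{4}$$

(b) There is a function $\zeta\ge0$ of $(U_0,\dots,U_n)$ with $\sup_x\mathbb E_xe^\zeta\le C(j+1)^4$ such that

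$$V_j(U_n)\le C(j+1)^2\left(\frac{V_{j+1}(U_0)}{\sqrt n}+M_n+\zeta\right).\tag{5}$$

*Proof:* (a) We first bound the mean counts. Put $v=V_{j+1}(x)$ and $\psi=(D_x-s_j'N_x)_+$. Recall that $D_x\le s_{j+1}N_x+v$. So $\psi(h)>0$ implies $N_x(h)<v/\Delta_j$, and then $N_x(h-1)\le3v/\Delta_j$. At such levels, $D_x(h)$ counts only particles among the highest $3v/\Delta_j$. Each particle is counted on an interval of levels of length one. Therefore $\int\psi\le3v/\Delta_j$.

Let $\bar N(h)$ and $\bar D(h)$ be the expected counts for $W_n$. Let $S$ be a sum of $n$ independent copies of $\ln\eta$. By the local limit theorem,

$$\bar D(h)-s_j'\bar N(h)\le\mathbb E\psi(h-S)\le\frac{C}{\sqrt n}\int\psi\le B.\tag{6}$$

Next we control the supremum over levels. The function $\bar N(h-1)+\bar N(h)$ decreases continuously from $2d$ to $0$. Let $h_k$ be a point where it equals $k$, with $h_0=+\infty$ and $h_{2d}=-\infty$. Monotonicity on each interval $[h_{k+1},h_k]$ gives

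$$V_l(W_n)\le\max_{0\le k<2d}Z_k,\qquad Z_k=N_{W_n}(h_{k+1}-1)-(1+s_l)N_{W_n}(h_k).$$

Each $Z_k$ is a sum of independent terms with values in $\{1,0,-s_l\}$. The expected number of terms equal to $1$ is at most $\bar D(h_k)+1$. The expected number equal to $-s_l$ is $\bar N(h_k)$. Using $1+u\le e^u$ and (6),

$$\mathbb E_xe^{\lambda Z_k}\le\exp\{(e^\lambda-1)(B+1)-\omega\bar N(h_k)\}.$$

Also $k=2\bar N(h_k)+\bar D(h_k)\le3\bar N(h_k)+B$. Since $\omega\le\min\{1,e^\lambda-1\}$ and $\sum_{k\ge0}e^{-\omega k/3}\le4/\omega$, summing over $k$ proves (4).

(b) Take $l=j$ and $\lambda=\Delta_j/4$. Then $\omega\ge\lambda\Delta_j-\frac32\lambda^2\ge2\lambda^2$, and the exponent in (4) is at most $4\lambda B+1$. Define

$$\zeta=(\lambda V_j(U_n)-4\lambda B-M_n)_+.$$

Then (5) holds, and Lemma 2(a) gives $\mathbb E_xe^\zeta\le1+2e/\lambda^2$. ∎

### E. Difficult States Dissolve

Inequality (5) leaves open that difficulty and crowding sustain each other. To exclude this, we show that the norm barely decreases for a while after a difficult state. Meanwhile the particles drift downward, away from the level that matters for selection.

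*Lemma 5:* For every integer $\tau\ge1$ there is $c_\tau>0$ such that $m(x)\ge v>0$ implies

$$\Pr{}_x\left(\|U_\tau\|^2<\|x\|^2/2\right)\le3\tau e^{-c_\tau v}.$$

*Proof:* Let $0<\delta\le\sigma^2/(10+10\sigma^2)$. We show that there is $c_\delta\in(0,1)$ such that, with probability at least $1-3e^{-c_\delta v}$,

$$\|U_1\|^2\ge(1-4\delta)\|x\|^2\quad\text{and}\quad m(U_1)\ge c_\delta v.\tag{7}$$

The lemma follows by taking $\delta\le1/(8\tau)$ and applying (7) $\tau$ times.

Normalize $\|x\|=1$. Put

$$a=-\ln\Pr(\eta^2\le\delta),\qquad\rho_0=\sqrt{2+2\sigma^2},\qquad\beta=4a\rho_0/\delta.$$

Let $\mathcal J=\{i:w_i\le\beta/v\}$. At most $v/\beta$ indices lie outside $\mathcal J$.

*Step 1: after a success, the coordinates in $\mathcal J$ carry almost all of the old norm.* Define

$$\Psi(\rho)=\Pr\Big(\sum_{i\in\mathcal J}w_i(1+\sigma g_i)^2\le\rho^2\Big),\qquad\rho>0.$$

The event describes a convex set of pairs $(g,\rho)$, so $\Psi$ is log-concave by Prékopa's theorem. Markov's inequality gives $\Psi(\rho_0)\ge1/2$. Since $(1-\delta)^2+\delta<1$, requiring $\eta_i^2\le\delta$ outside $\mathcal J$ shows that

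$$e^{-v}\ge p(x)\ge e^{-av/\beta}\,\Psi(1-\delta).\tag{8}$$

So the chord of $\ln\Psi$ over $[1-\delta,\rho_0]$ has slope at least $(v-av/\beta-\ln2)/\rho_0$. By concavity, so does the chord over $[1-2\delta,1-\delta]$. Using (8) again,

$$\Pr{}_x\Big(\sum_{i\in\mathcal J}U_{1,i}^2\le(1-2\delta)^2\Big)\le\frac{\Psi(1-2\delta)}{p(x)}\le2e^{2av/\beta-\delta v/\rho_0}=2e^{-\delta v/(2\rho_0)}.$$

*Step 2: these coordinates remain individually small.* Let $\theta_0=1/(4\sigma^2)$, so that $\mathbb Ee^{\theta_0\eta^2}<\infty$. Choose $L$ with $\mathbb Ee^{\theta_0(\eta^2-L)_+}\le1+\theta_0\delta/2$, and put $\theta=\theta_0v/\beta$. For $i\in\mathcal J$ we have $\theta w_i\le\theta_0$. Convexity then gives $\mathbb Ee^{\theta w_i(\eta^2-L)_+}\le e^{\theta w_i\delta/2}$. By Lemma 2(b) and Markov's inequality,

$$\Pr{}_x\Big(\sum_{i\in\mathcal J}(U_{1,i}^2-Lw_i)_+>\delta\Big)\le e^{-\theta\delta/2}.$$

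*Step 3: the new state is difficult.* Suppose neither exceptional event occurs. The first part of (7) holds by Step 1. For $i\in\mathcal J$ put $b_i=\min\{U_{1,i}^2,Lw_i\}$. Then $1-5\delta\le\sum b_i\le1$ and $\sum b_i^2\le L\beta/v$.

A success from $U_1$ requires $\sum b_i\eta_i^2<1$ for fresh $\eta_i$. The mean of this sum is at least $1+\sigma^2/2$. Chernoff's bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives

$$p(U_1)\le\exp\left\{-\frac{\sigma^4v}{8L\beta\,\mathbb E\eta^4}\right\}.$$

This proves (7). ∎

*Lemma 6:* For every integer $\tau\ge1$ there is a function $\zeta\ge0$ of $(U_0,\dots,U_\tau)$ with $\sup_x\mathbb E_xe^\zeta\le C_\tau$ such that

$$m(U_\tau)\le\frac{C\,V_1(U_0)}{\sqrt\tau}+C_\tau\zeta.\tag{9}$$

The first constant $C$ does not depend on $\tau$.

*Proof:* It suffices to prove that, for all $v\ge V_1(x)$,

$$\Pr{}_x\left(m(U_\tau)>Cv/\sqrt\tau\right)\le C_\tau e^{-v/C_\tau}.\tag{10}$$

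Indeed, (10) says that $(m(U_\tau)-CV_1(U_0)/\sqrt\tau)_+$ has an exponential tail, uniformly in $x$ and $d$. A small multiple of it then serves as $\zeta$.

Put $u=v/\sqrt\tau$. By enlarging $C_\tau$ we may assume $u\ge1$. Let $\nu$ be the first $n\in\{0,\dots,\tau\}$ with $m(U_n)>u/\tau$. If there is none, then $m(U_\tau)\le u$.

On $\{\nu=n\}$ we have $M_n\le u$. Apply (5) with $j=0$, where $\zeta\le u$ except with probability $Ce^{-u}$. Outside that exceptional event,

$$V_0(U_n)\le v_n:=Cv/\sqrt{n+1}.\tag{11}$$

For $n=0$, (11) follows from $V_0\le V_1$. We take $C\ge2$, so that $v_n\ge u$.

Condition on a history up to time $n$ for which $\nu=n$ and (11) holds. Let $h$ be the level given by Lemma 3(b) for $U_n$ and $v_n$. The norm never increases, so Lemma 5 and (3) show that

$$\varepsilon_0\|U_\tau\|^2e^{-2h}\ge3K_1v_n\tag{12}$$

except with probability $3\tau e^{-c_\tau u/\tau}$.

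By Lemma 2(b), the inequality $e^y\le1+2y$ on $[0,1]$, and (3), the conditional expectation of $e^{Q_{U_\tau}(h)}$ is at most

$$\prod_i\left(1+2\kappa^{\tau-n}|U_{n,i}|^\alpha e^{-\alpha h}\right)\le\exp\{2\kappa^{\tau-n}K_1v_n\}.$$

Hence, except with probability $e^{-u}$,

$$Q_{U_\tau}(h)\le2\kappa^{\tau-n}K_1v_n+u\le3K_1v_n.\tag{13}$$

When (12) and (13) hold, Lemma 3(a) gives $m(U_\tau)\le C(1+\kappa^{\tau-n}v_n+u)$. Since $\tau\le(n+1)(\tau-n+1)$ and $\sup_k\kappa^k\sqrt{k+1}<\infty$, this is at most $Cu$. Adding the exceptional probabilities over $n\le\tau$ proves (10). ∎

### F. A Dimension-Free Pathwise Rate

We now combine (5) and (9). For an integer $k\ge1$ and a bounded function $F\ge0$, define

$$[F]_k=\limsup_{n\to\infty}\,\sup_x\Big(\mathbb E_x\Big(\sum_{r=n+1}^{n+k}F(U_r)\Big)^k\Big)^{1/k}.$$

Here $k$ is both the order of the moment and the length of the window.

*Lemma 7:* There is $K_3$ such that, for all $d,k\ge1$ and $j\ge0$,

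$$[m]_k\le K_3k/3,\qquad[V_j]_k\le K_3(j+1)^7k/3.$$

*Proof:* We first bound the error terms. Suppose $\zeta_r\ge0$ is a function of $U_{r-T},\dots,U_r$ with $\mathbb E[e^{\zeta_r}\mid U_0,\dots,U_{r-T}]\le e^b$. Split a window of length $k$ into residue classes modulo $T$. By successive conditioning, the sum $Z$ of the $\zeta_r$ in one class satisfies $\mathbb Ee^Z\le e^{kb}$. So $\Pr(Z>kb+u)\le e^{-u}$, and the $L^k$ norm of $Z$ is at most $kb+(k!)^{1/k}$. Therefore

$$\Big\|\sum_{r=n+1}^{n+k}\zeta_r\Big\|_{L^k}\le Tk(b+1).\tag{14}$$

Choose $T_j\le C(j+1)^4$ so that, for $n=T_j$, the coefficient of $V_{j+1}$ in (5) is at most $1/2$. Apply (5) between times $r-T_j$ and $r$, and sum over $r$ in a window. The difficulty terms form $T_j$ shifted window sums of $m$. Minkowski's inequality and (14) give

$$[V_j]_k\le\tfrac12[V_{j+1}]_k+C(j+1)^7([m]_k+k).$$

Iterate this inequality in $j$. The remainder tends to zero because $[V_j]_k\le kd$ for all $j$. We obtain

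$$[V_j]_k\le C(j+1)^7([m]_k+k).\tag{15}$$

In the same way, (9), (14) and (15) give

$$[m]_k\le\frac{C}{\sqrt\tau}([m]_k+k)+C_\tau k.$$

Fix $\tau$ with $C/\sqrt\tau\le1/2$. Since $[m]_k$ is finite by Lemma 3(a), it follows that $[m]_k\le Ck$. Substituting into (15) completes the proof. ∎

Lemma 7 gives the difficulty an exponential tail with an unspecified exponent. The waiting time is $e^m$, so a specific exponent is needed. A second use of Lemma 4, now with a large $\lambda$, supplies it.

*Proposition 1:* For every $d$, $\ \limsup_n\sup_x\mathbb E_x\,p(U_n)^{-2}\le C$.

*Proof:* We choose three constants in turn, all independent of $d$ and $k$. First, put $\lambda=3K_2(K_3+2)$. Second, choose $j$ so large that $\omega>0$ in Lemma 4(a) with $l=0$. This is possible because $s_j'\to0$. Third, choose $T$ so large that (4) gives $\mathbb E_xe^{\lambda V_0(W_T)}\le Ce^k$ whenever

$$V_{j+1}(x)\le K_3(j+2)^7k.\tag{16}$$

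For such $x$, Lemma 3(c) and Markov's inequality give

$$\Pr{}_x(m(W_T)>k/3)\le\Pr{}_x\big(\lambda V_0(W_T)>(K_3+2)k\big)\le Ce^{-(K_3+1)k}.$$

Then Lemma 2(a) yields

$$\Pr{}_x\big(m(U_T)>k/3,\ M_T\le K_3k\big)\le Ce^{-k}.\tag{17}$$

Let $k\ge T$, and apply (17) from time $n-T$. Two events remain: $U_{n-T}$ violates (16), or $\sum_{r=n-T}^{n-1}m(U_r)>K_3k$. Each forces a window sum of length $k$ to exceed three times its bound in Lemma 7. By Markov's inequality, each has probability at most $3^{-k}+o(1)$ as $n\to\infty$, uniformly in $x$. Therefore

$$\limsup_n\sup_x\Pr{}_x(m(U_n)>k/3)\le Ce^{-k}.$$

After enlarging $C$, this holds for all $k\ge0$. Finally,

$$\mathbb E_xe^{2m(U_n)}\le1+\sum_{k\ge0}e^{2(k+1)/3}\Pr{}_x(m(U_n)>k/3).$$

Only terms with $k\le Cd$ are nonzero, so the upper limit may be taken term by term. The resulting series is bounded independently of $d$. ∎

*Theorem 3:* Let $0<\sigma<\sigma^*$. There are constants $c,C>0$, depending only on $\sigma$, such that for every dimension $d$ and every initial state, Algorithm 1 on $f_S$ satisfies

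$$c\le r^-\le r^+\le C\quad\text{almost surely.}$$

*Proof:* The upper bound is contained in Theorem 2. For the lower bound, we estimate the progress per success and then the frequency of successes.

By Lemma 2(b),

$$\mathbb E_x\|U_n\|^\alpha\le\mathbb E_x\sum_i|U_{n,i}|^\alpha\le\kappa^n\sum_i|x_i|^\alpha.$$

Markov's inequality and the Borel–Cantelli lemma give

$$\limsup_n n^{-1}\ln f(U_n)\le(2/\alpha)\ln\kappa<0\quad\text{almost surely.}\tag{18}$$

Let $H_n$ be the number of generations spent at $U_n$. Given the chain $U$, these are independent geometric variables with second moments at most $2p(U_n)^{-2}$. Let $\mathcal F_n$ be generated by $U_0,\dots,U_n$ and $H_0,\dots,H_{n-1}$. By Proposition 1 and the Markov property, there is $n_0$ such that

$$\mathbb E[H_n^2\mid\mathcal F_{n-n_0}]\le C\qquad(n\ge n_0).$$

The lag $n_0$ may depend on $d$, but $C$ does not.

Along each residue class modulo $n_0+1$, the variables $H_n-\mathbb E[H_n\mid\mathcal F_{n-n_0}]$ are martingale differences with bounded second moments. Their averages tend to zero almost surely. Thus

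$$\limsup_n\frac{H_0+\dots+H_n}{n}\le\sqrt C.$$

So the first $t$ generations contain at least $(C^{-1/2}-o(1))t$ successes. Together with (18), this proves the theorem. ∎

Theorems 2 and 3 show that the pathwise rate is bounded below independently of the dimension if and only if $\sigma<\sigma^*$. The mutation commutes with rescaling of the coordinates. Hence Theorems 1–3 hold with the same constants for every function $\sum_ia_ix_i^2$ with all $a_i>0$.

## V. CASE STUDIES

### A. The d-Dimensional Rastrigin Function

The theorem below states that the local optima of $f_R$ leave this picture unchanged. Put $\Lambda=1+20\pi^2$.

*Theorem 4:* For Algorithm 1 on $f_R$, with any $\sigma>0$ and $d\ge1$,

$$R_t\ge\tfrac12\Pr\big(\eta^2\le1/(2\Lambda)\big)^d\quad\text{for all }t\ge1,\qquad\limsup_tR_t\le P_d.$$

Moreover, the almost sure bounds of Theorems 2 and 3 hold for $f_R$, in the same ranges of $\sigma$ and with the same constants.

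*Proof:* Taylor's formula gives

$$\|x\|^2\le f_R(x)\le\Lambda\|x\|^2,\qquad\big|f_R(x)-\Lambda\|x\|^2\big|\le C\|x\|^4.\tag{19}$$

If $\eta_i^2\le1/(2\Lambda)$ for all $i$, the error is at least halved. This proves the lower bound on $R_t$. It also shows that $X_t\to0$ almost surely.

Next we compare the decisions of $f_R$ and $f_S$ on a child $y$ of a parent with $\|x\|\le1$. Both reject if $\|y\|^2>\Lambda\|x\|^2$. Otherwise, by (19), they can differ only if $|\sum w_i\eta_i^2-1|\le C\|x\|^2$. Some weight is at least $1/d$, and $\eta^2$ falls in any given interval of length $u$ with probability at most $C\sqrt u$. Conditioning on the other coordinates gives

$$\Pr(\text{the decisions differ})\le C\sqrt d\,\|x\|.\tag{20}$$

By (20), the success probability for $f_R$ is below $P_d+2\varepsilon$ on the part of the cone $O$ near the origin. The argument of Theorem 1 then gives $\limsup_tR_t\le P_d$.

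Now run the EA on both functions from the same state $x$, with the same Gaussian variables. By (20) and Theorem 1, the two runs ever separate with probability at most

$$C\sqrt d\,\|x\|\sum_{t\ge0}(1-G_d)^{t/2}=C_d\|x\|.$$

Start this coupling when the run on $f_R$ first has norm below $\varepsilon$. If the runs never separate, (19) shows that they have the same pathwise rates. So the bounds hold for $f_R$ with probability at least $1-C_d\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

### B. Calculating the ACR from Finitely Many Runs

In computer simulation [1], [3], the error $e_t$ is replaced by the mean $\hat e_t$ of $f(X_t)$ over $T$ independent runs. The reported value is $\hat R_t=1-(\hat e_t/\hat e_0)^{1/t}$. For fixed $t$ it converges to $R_t$ as $T\to\infty$. The other order of limits behaves very differently.

*Corollary 1:* Let $\sigma<\sigma^*$ and $f\in\{f_S,f_R\}$. There is $c>0$, depending only on $\sigma$, such that for every $d$ and every fixed number $T$ of runs,

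$$\liminf_{t\to\infty}\hat R_t\ge c\quad\text{almost surely},\qquad\text{whereas}\qquad\limsup_{t\to\infty}R_t\le e^{-Id}.$$

*Proof:* The mean $\hat e_t$ is at most the largest of the $T$ errors. Apply Theorem 3 or Theorem 4 to each run. The second claim is contained in Theorems 1 and 4. ∎

So in high dimension a long simulation eventually reports a value bounded away from zero, while the true ACR is exponentially small. The expected error is then carried by runs too rare to appear in the sample.

## VI. CONCLUSIONS

This paper determines how the long-run speed of coordinate-proportional mutation scales with the dimension on the sphere and Rastrigin functions, for every fixed $\sigma\ne\sigma^*$. The ACR is always exponentially small. The pathwise rate is exponentially small above $\sigma^*$ and of constant order below it. The choice $\sigma=1$ of Chen and He lies in the range where the two metrics differ exponentially.

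The dimension-free rate does not recommend (1) as a general optimizer. The operator has the position of the optimum built in, and the initial phase can be long. From $(1,\dots,1)$ on the sphere, the first success takes $1/P_d\ge e^{Id}$ generations on average.

Three questions are left open: whether $r^-=r^+$, whether these rates converge as $d\to\infty$ when $\sigma<\sigma^*$, and what their order is at $\sigma^*$, where our upper bound is $O(d^{-1/2})$.
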